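# Sharp convergence theorems for relaxed pseudo-monotone variational inequalities with non-Lipschitz mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far pseudo-monotonicity can be relaxed by a distance-dependent error before convergent methods cease to exist. Let $C$ be a bounded closed convex subset of a real Hilbert space $H$, not contained in a line, and let $\varphi\ge0$ be continuous. Consider the solvable variational inequalities on $C$ whose mapping $A:H\to H$ is continuous and satisfies
$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge-\varphi(\|y-x\|)\qquad\forall x,y\in H.$$
A method that uses values of $A$ and converges to a solution of each such problem exists if and only if $\liminf_{r\downarrow0}\varphi(r)/r^\kappa=0$, where $\kappa=1$ if $C$ is compact and $\kappa=2$ otherwise. When this holds, a deterministic method converges strongly. When it fails, every randomized method fails almost surely on some problem, even for weak convergence. We also show that no method based on evaluations converges to a fixed point of every continuous self-mapping of a square.

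**Keywords** Variational inequality · Relaxed pseudo-monotone mapping · Non-Lipschitz mapping · Projection-type method · Impossibility theorem

**Mathematics Subject Classification (2020)** 47H10 · 47J20 · 65K15 · 68Q17

## 1 Introduction

Let $C$ be a non-empty closed convex subset of a real Hilbert space $H$ and let $A:H\to H$ be continuous. This paper concerns the variational inequality problem (VIP) of finding $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0\qquad\forall x\in C.\tag{1}$$
Its solution set is written $VI(C,A)$. Fixed point, complementarity and equilibrium problems can be put in this form.

The extragradient method of Korpelevich [12] was designed for monotone Lipschitz mappings, and much later work weakens these two assumptions. Linesearches remove the Lipschitz condition. Monotonicity can be replaced by pseudo-monotonicity, or by the existence of a *Minty solution*, that is, a point $p\in C$ with $\langle Ay,y-p\rangle\ge0$ for all $y\in C$. See [7, 17, 21] for finite-dimensional spaces and [9] for Hilbert spaces.

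Thong, Shehu and Iyiola [19] asked whether an extragradient-type method can converge under an assumption much weaker than monotonicity. They proved weak and strong convergence for pseudo-monotone mappings that are uniformly continuous and sequentially weakly continuous. Results of this kind give sufficient conditions. They do not say where the weakening has to stop.

A natural scale on which to measure this is
$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge-\varphi(\|y-x\|)\qquad\forall x,y\in H.\tag{2}$$
Relaxations of this type are used in existence theory; see [2, 3]. The choice $\varphi=0$ is pseudo-monotonicity. The choice $\varphi(r)=Lr^2$ admits all $L$-Lipschitz mappings, and $\varphi(r)=r\,m(r)$ admits all mappings with modulus of continuity $m$. So (2) covers both generalized monotonicity and regularity.

**Question:** For which $\varphi$ is there a method, of any kind, whose iterates converge to a solution whenever $A$ is continuous, (2) holds and a solution exists?

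We answer this for every bounded feasible set and every continuous $\varphi\ge0$, among all methods that learn about $A$ by evaluating it. If $C$ is a segment, bisection always works. For all other bounded $C$ the results are as follows.

- If $\liminf_{r\downarrow0}\varphi(r)/r^2=0$, an extragradient-type method with the linesearch of [19] converges strongly. It needs no Minty solution, no uniform or weak continuity, and no knowledge of $\varphi$ (Theorem 3.1).
- If $C$ is compact, the weaker condition $\liminf_{r\downarrow0}\varphi(r)/r=0$ suffices for a search method (Theorem 3.2).
- The first condition is necessary when $C$ is not compact, and the second when it is. This remains true under the continuity assumptions of [19], even if one asks only for weak convergence with positive probability (Theorem 3.4).
- For any countable family of methods, there is one continuous mapping of $H$ into $C$ that has fixed points, but on which each of the methods almost surely fails to converge weakly to one. If $C$ is not compact, its Lipschitz constant can be arbitrarily close to $1$ (Theorem 3.3).

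The closest negative results known to us are of two kinds. The lower bounds in [10, 16] concern what finitely many evaluations can guarantee. The examples of Orevkov [14] and Baigger [4], developed in [6], are computable mappings without computable fixed points. Neither kind excludes a convergent sequence of iterates. The mappings there have a known modulus of continuity on a compact set, so Theorem 3.2 applies to them. The ideas that we borrow are credited where they are used.

Section 2 collects definitions and two lemmas. Section 3 contains the algorithms, the impossibility theorem and the resulting characterization. Section 4 gives examples, and Sect. 5 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $\to$ for strong convergence, and $P_C$ for the metric projection onto $C$. Compactness always refers to the norm topology.

**Definition 2.1** A mapping $A:H\to H$ is

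1. *$\varphi$-pseudo-monotone* if it satisfies (2);
2. *sequentially weakly continuous* if $x_n\rightharpoonup x$ implies $Ax_n\rightharpoonup Ax$;
3. *completely continuous* if $x_n\rightharpoonup x$ implies $Ax_n\to Ax$.

**Definition 2.2** A *method* in $H$ is a sequence of rules indexed by $n\ge0$. From a seed $\omega\in[0,1]$ and the answers $Aq_1,\dots,Aq_n$, the $n$th rule produces an iterate $x_n\in H$ and a new query $q_{n+1}\in H$. The seed has the uniform distribution $\mathbb P$. We require only that $\langle x_n,v\rangle$ and $\langle q_n,v\rangle$ be measurable in $\omega$ for each continuous $A$ and each $v\in H$. The method is *deterministic* if it ignores $\omega$.

The rules may depend on $C$ and $\varphi$, and they may use unlimited memory and computation. An algorithm with linesearches or inner loops is a method: it repeats its last iterate until the next one is ready. An algorithm that stops repeats its output forever.

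**Lemma 2.1** (see [19, Lemmas 2.1, 2.2 and 2.4]) *Let $x,v\in H$.*

i) *$z=P_Cx$ if and only if $z\in C$ and $\langle x-z,y-z\rangle\le0$ for all $y\in C$. Hence, for any $\lambda>0$, $x\in VI(C,A)$ if and only if $x=P_C(x-\lambda Ax)$.*

ii) *$\|P_Cx-y\|^2\le\|x-y\|^2-\|x-P_Cx\|^2$ for all $y\in C$.*

iii) *The function $\lambda\mapsto\|x-P_C(x-\lambda v)\|/\lambda$ is non-increasing on $(0,\infty)$.*

Call $F:\mathbb C\to\mathbb C$ *simple with zero $a$* if $F(z)=(z-a)g(z)$, where $g$ is continuous and nowhere zero. Such a zero can be moved through an arbitrarily thin channel.

**Lemma 2.2** *Let $F$ be simple with zero $a$, and let the open set $V$ contain a polygonal path from $a$ to $a'$. Then there is $G$, simple with zero $a'$, such that $G=F$ outside $V$.*

*Proof* By induction we may assume that the path is a non-degenerate segment $J$. The principal logarithm of $(z-a)/(z-a')$ is continuous outside $J$. Take a continuous real function $\chi$ equal to $1$ near $J$ and to $0$ outside $V$, and set
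$$G(z)=(z-a')\,g(z)\exp\Big((1-\chi(z))\operatorname{Log}\frac{z-a}{z-a'}\Big),$$
where the exponent is read as $0$ on $J$. □

## 3 Main results

The following two conditions hold throughout this section.

**Condition 1** The set $C\subset H$ is non-empty, bounded, closed and convex.

**Condition 2** The function $\varphi:[0,\infty)\to[0,\infty)$ is continuous.

### 3.1 Strong convergence on bounded sets

The first algorithm accumulates cuts as if a Minty solution existed. If the cuts become inconsistent, it uses them to find a segment on which $A$ has a zero.

---

**Algorithm 1**

**Initialization:** Choose $\gamma>0$, $l,\mu\in(0,1)$ and $x_1\in C$. Put $D_0=C$ and $n=1$.

**Step 1.** Let $y_n=P_C(x_n-\lambda_nAx_n)$, where $\lambda_n$ is the largest number in $\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which
$$\lambda_n\langle Ax_n-Ay_n,x_n-y_n\rangle\le\mu\|x_n-y_n\|^2.\tag{3}$$
If $y_n=x_n$, stop and return $x_n$.

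**Step 2.** Put $D_n=\{x\in D_{n-1}:\langle Ay_n,x-y_n\rangle\le0\}$. If $D_n\ne\emptyset$, set $x_{n+1}=P_{D_n}x_1$, increase $n$ by one and return to Step 1.

**Step 3.** If $D_n=\emptyset$, find a convex combination $u=\sum_{i=1}^n\alpha_iy_i$ such that
$$\langle Ay_i,u-y_i\rangle>0\quad\text{whenever }\alpha_i>0.\tag{4}$$
Choose $i$ with $\alpha_i>0$ and $\langle Au,y_i-u\rangle\ge0$. Put $v=y_i$ and $d=v-u$.

**Step 4.** Keep $d$ fixed and repeat the following. Take $w=(u+v)/2$ as the next iterate. If $\langle Aw,d\rangle\ge0$, replace $u$ by $w$; otherwise replace $v$ by $w$.

---

*Remark 3.1* The rule (3) is that of [19]. Step 2 follows the Haugazeau and shrinking projection schemes [5, 18], and cuts are accumulated in a similar way in [7, 9, 21]. The existence of (4) is the usual Knaster–Kuratowski–Mazurkiewicz argument; compare [1]. The weights can be found by finitely many linear programs, without evaluating $A$.

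**Lemma 3.1** *Algorithm 1 is well defined for every continuous $A$.*

*Proof* Write $y(\lambda)=P_C(x_n-\lambda Ax_n)$. If $x_n$ is a solution, then $\gamma$ is accepted. Otherwise Lemma 2.1 gives
$$\frac{\|x_n-y(\lambda)\|}{\lambda}\ge\frac{\|x_n-y(\gamma)\|}{\gamma}>0\qquad(0<\lambda\le\gamma).$$
Since $x_n\in C$, we have $\|Ax_n-Ay(\lambda)\|\to0$ as $\lambda\downarrow0$. So (3) holds for small $\lambda$.

Suppose $D_n=\emptyset$. For $\alpha$ in the unit simplex, let $g_i(\alpha)=\max\{0,\langle Ay_i,\sum_j\alpha_jy_j-y_i\rangle\}$. Then $\sum_ig_i(\alpha)>0$, because $\sum_j\alpha_jy_j\in C\setminus D_n$. By Brouwer's theorem, $\alpha\mapsto g(\alpha)/\sum_ig_i(\alpha)$ has a fixed point, and this point satisfies (4). Finally, $\sum_i\alpha_i\langle Au,y_i-u\rangle=0$, so the index $i$ exists. □

The next lemma shows that, when $\varphi$ is small enough, pseudo-monotonicity can fail along a line only at a zero of $A$. It is a non-smooth relative of the first-order criteria of Crouzeix and Ferland [8].

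**Lemma 3.2** *Let $A$ be continuous and $\varphi$-pseudo-monotone, with $\liminf_{r\downarrow0}\varphi(r)/r^2=0$. Let $z\in H$ and $\|e\|=1$. Suppose that for every $\delta>0$ there are $-\delta\le a<b\le\delta$ with*
$$\langle A(z+ae),e\rangle\ge0>\langle A(z+be),e\rangle.\tag{5}$$
*Then $Az=0$.*

*Proof* By continuity, $\langle Az,e\rangle=0$. Suppose $Az\ne0$ and put $\nu=Az/\|Az\|$. Identify $z+se+t\nu$ with $(s,t)$, and define
$$m(x)=-\frac{\langle Ax,e\rangle}{\langle Ax,\nu\rangle}.$$
Choose $c,\delta>0$ such that $\langle Ax,\nu\rangle\ge c$ and $|m(x)|\le1/2$ on the square $Q=[-2\delta,2\delta]^2$. Fix $a,b$ as in (5). Then $m(a,0)\le0<m(b,0)$.

Let $0<r<\delta$. A *forward step* from $x\in Q$ goes to $y=x+h(e+m(x)\nu)$, where $h>0$ is chosen so that $\|y-x\|=r$. Thus $r/2\le h\le r$ and $\langle Ax,y-x\rangle=0$. If $y\in Q$, then (2) gives
$$h\langle Ay,\nu\rangle\,(m(x)-m(y))=\langle Ay,y-x\rangle\ge-\varphi(r).$$
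Hence $m(y)\le m(x)+2\varphi(r)/(cr)$. A *backward step*, with $-h$ in place of $h$, gives in the same way $m(y)\ge m(x)-2\varphi(r)/(cr)$.

Take forward steps from $(a,0)$ until $s\ge b$, and backward steps from $(b,0)$ until $s\le a$. Each of the two polygons has horizontal extent at most $3\delta$ and slopes of modulus at most $1/2$. So each stays in $Q$ and has at most $6\delta/r$ steps. Put
$$\eta=\frac{12\delta\,\varphi(r)}{c\,r^2}.$$
Then $m\le\eta$ at all forward vertices, and $m\ge m(b,0)-\eta$ at all backward vertices.

Take $r$ with $\eta<m(b,0)$. Over $[a,b]$ the forward and backward polygons are graphs of functions $f$ and $g$. Their slopes are values of $m$ at vertices, so
$$f(a)-g(a)=-g(a)>0,\qquad f(b)-g(b)=f(b)\le2\delta\eta.$$
Therefore $|f-g|\le2\delta\eta$ somewhere in $[a,b]$. It follows that some forward vertex and some backward vertex are within distance $2r+2\delta\eta$, while their values of $m$ differ by at least $m(b,0)-2\eta$. Let $r\downarrow0$ along a sequence for which $\eta\to0$. This contradicts the uniform continuity of $m$ on the compact square $Q$. □

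**Theorem 3.1** *Let $A:H\to H$ be continuous and $\varphi$-pseudo-monotone, with $\liminf_{r\downarrow0}\varphi(r)/r^2=0$. Then $VI(C,A)\neq\emptyset$, and Algorithm 1 stops at a solution or converges strongly to one.*

*Proof* If the algorithm stops, it returns a solution by Lemma 2.1. Assume that it does not stop.

**Case 1** Some $D_n$ is empty. Throughout Step 4 we have $\langle Au,d\rangle\ge0>\langle Av,d\rangle$, and $v-u$ is a positive multiple of $d$. The segments $[u,v]$ shrink to a point $z\in C$, and the iterates converge to $z$. Lemma 3.2 with $e=d/\|d\|$ gives $Az=0$. So $z$ is a solution.

**Case 2** Every $D_n$ is non-empty. For $k\ge n$ we have $x_k\in D_{n-1}$, and hence
$$\|x_k-x_n\|^2\le\|x_k-x_1\|^2-\|x_n-x_1\|^2.$$
Since $C$ is bounded, $\{x_n\}$ is a Cauchy sequence. Its limit $p$ lies in every $D_n$.

Suppose that $p$ is not a solution, so that $\rho=\|p-P_C(p-\gamma Ap)\|/\gamma>0$. By Lemma 2.1, for all large $n$,
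$$\|x_n-P_C(x_n-\lambda Ax_n)\|\ge\lambda\rho/2\qquad(0<\lambda\le\gamma).$$
By continuity at $p$, there is $\bar\lambda\in(0,\gamma]$ such that, for all large $n$,
$$\|Ax_n-AP_C(x_n-\lambda Ax_n)\|\le\mu\rho/2\qquad(0<\lambda\le\bar\lambda).$$
All these $\lambda$ satisfy (3), so $\{\lambda_n\}$ takes only finitely many values. Along a subsequence, $\lambda_n=\lambda$ is constant and $y_n\to y=P_C(p-\lambda Ap)\ne p$.

Lemma 2.1 i) gives $\lambda\langle Ax_n,x_n-y_n\rangle\ge\|x_n-y_n\|^2$. With (3), this yields
$$\lambda\langle Ay_n,x_n-y_n\rangle\ge(1-\mu)\|x_n-y_n\|^2.$$
In the limit, $\langle Ay,p-y\rangle>0$. But $p\in D_n$ for all $n$ gives $\langle Ay,p-y\rangle\le0$, a contradiction. □

### 3.2 Strong convergence on compact sets

On a compact set one can discard the points that fail a relaxed Minty inequality and follow the first surviving point. This selection is the classical leftmost-path argument; compare [11].

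---

**Algorithm 2**

**Initialization:** Choose a dense sequence $\{y_m\}$ in the compact set $C$, and a continuous surjection $\pi:\Delta\to C$ from the Cantor set $\Delta\subset[0,1]$. For $n=1,2,\dots$ do the following.

**Step 1.** Evaluate $Ay_n$. For each integer $j\ge1$, put
$$K_{j,n}=\{t\in\Delta:\langle Ay_m,y_m-\pi(t)\rangle\ge-j\,\varphi(\|y_m-\pi(t)\|)\ \ \forall m\le n\}.$$

**Step 2.** Let $j_n$ be the least $j$ with $K_{j,n}\ne\emptyset$, and set $x_n=\pi(\min K_{j_n,n})$. If there is no such $j$, set $x_n=y_1$.

---

The mapping $\pi$ exists because every non-empty compact metric space is a continuous image of $\Delta$.

**Theorem 3.2** *Let $C$ be compact, let $A$ be continuous, and let $\liminf_{r\downarrow0}\varphi(r)/r=0$. Suppose that, for some $p\in C$ and some integer $j\ge1$,*
$$\langle Ay,y-p\rangle\ge-j\,\varphi(\|y-p\|)\qquad\forall y\in C.\tag{6}$$
*Then Algorithm 2 converges strongly to a solution. In particular, it does so if $A$ is $\varphi$-pseudo-monotone.*

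*Proof* The sets $K_{j,n}$ are compact and decrease with $n$. By (6), the non-decreasing sequence $\{j_n\}$ is bounded, so it is eventually equal to some $j^*$. From then on $\min K_{j^*,n}$ is non-decreasing, and its limit $t$ lies in every $K_{j^*,n}$. Thus $x_n\to p^*=\pi(t)$. By density and continuity, (6) holds for $p^*$ and $j^*$.

Let $x\in C\setminus\{p^*\}$ and $e=(x-p^*)/\|x-p^*\|$. For small $r>0$,
$$\langle A(p^*+re),e\rangle\ge-j^*\varphi(r)/r.$$
Hence $\langle Ap^*,e\rangle\ge0$, and $p^*$ is a solution.

For the last assertion, a solution exists by Schauder's theorem applied to $P_C(I-A)$. By (2), it satisfies (6) with $j=1$. □

### 3.3 Failure of weak convergence

We will build a mapping whose solutions encode a sequence of signs. Whenever the method seems to have found one of the signs, we reverse it by a change that the method has not yet seen. If a sign is reversed infinitely often, the iterates oscillate. If it is reversed only finitely often, they miss its final value. Two lemmas make this precise for randomized methods.

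**The signs.** Let $\mathcal B=\{-1,1\}^{\mathbb N}$, with the product topology. List the dyadic subintervals of $[0,1]$ as $U_1,U_2,\dots$, so that each occurs with an odd index and with an even index. Let $i(0),i(1),\dots$ be a sequence in which every positive integer occurs infinitely often.

Given real random variables $\zeta_{i,k}$ ($i\ge1$, $k\ge0$), we define non-random signs $b^k\in\mathcal B$ and prices $\delta_i^k$. Start with $b_i^0=1$ and $\delta_i^0=2^{-i}$. At stage $k$, put $i=i(k)$ and test whether
$$\mathbb P\big(b_i^k\zeta_{i,k}\ge\tfrac12\ \big|\ U_i\big)>\tfrac23.\tag{7}$$
If so, *flip* the $i$th sign:
$$b_i^{k+1}=-b_i^k,\qquad\delta_i^{k+1}=\delta_i^k/2,\qquad\varepsilon_k=\delta_i^k.$$
If not, put $\varepsilon_k=0$. Signs that are not flipped keep their values and prices. Then
$$\sum_k\varepsilon_k\le\sum_{i\ge1}\sum_{m\ge0}2^{-i-m}=2.\tag{8}$$
The variables $\zeta_{i,k}$ are first needed at stage $k$, so they may be constructed along the way.

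We say that $i$ *settles* if it is flipped finitely often, and we then write $b_i^\infty$ for its final sign. Let $E_i$ be the event that $\lim_k\zeta_{i,k}$ exists in $\mathbb R$ and, if $i$ settles, equals $b_i^\infty$.

**Lemma 3.3** *The events $\bigcap_{i\text{ odd}}E_i$ and $\bigcap_{i\text{ even}}E_i$ have probability zero.*

*Proof* We show that $\mathbb P(E_i\mid U_i)\le2/3$ for every $i$.

If $i$ settles, then (7) fails for infinitely many $k$ with $b_i^k=b_i^\infty$. On $E_i$ we have $b_i^\infty\zeta_{i,k}\ge1/2$ for all large $k$, so Fatou's lemma gives the bound.

If $i$ does not settle, then (7) holds infinitely often with each sign. Each of the events "$\zeta_{i,k}\ge1/2$ infinitely often" and "$\zeta_{i,k}\le-1/2$ infinitely often" then has conditional probability at least $2/3$. Their intersection has conditional probability at least $1/3$ and is disjoint from $E_i$.

So each event in the statement has relative measure at most $2/3$ in every dyadic interval. By Lebesgue's density theorem it is null. □

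The combination of a majority vote with the density theorem comes from computability theory; see [11].

**Partial runs.** Fix a method in a separable Hilbert space, continuous mappings $T_k$ and open sets $W_k$ ($k\ge0$). In the run on $T_k$, let $n_k$ be the largest $n\in\{0,\dots,k\}$ with $q_1,\dots,q_n\notin W_k$, and put $X_k=x_{n_k}$. Let $\Omega_k$ be the event that, in this run,
$$T_{k+1}q_n=T_kq_n\quad(n\le n_k),\qquad q_n\notin W_{k+1}\quad(n\le n_k+1).\tag{9}$$

**Lemma 3.4** *Suppose that $T_k$ converges pointwise to a continuous $T$, and that $\mathbb P(\Omega_k)\ge1-2^{-k}$ for all $k$. Then almost surely $n_k\to\infty$ and, for all large $k$, $X_k$ is the iterate of index $n_k$ in the run on $T$.*

*Proof* On $\Omega_k$, the runs on $T_k$ and $T_{k+1}$ have the same first $n_k$ answers, and hence the same first $n_k+1$ queries. So $n_{k+1}>n_k$. By the Borel–Cantelli lemma, almost surely $\Omega_k$ holds for all $k\ge k_0(\omega)$. For such $k$, induction shows that every $T_j$ with $j\ge k$ agrees with $T_k$ at the first $n_k$ queries. The same is then true of $T$. □

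The first construction is planar. Its network of lines over a Cantor set follows the Orevkov–Baigger examples [4, 6, 14]. Here, in addition, a decision must be reversible infinitely often while the limit mapping stays continuous.

**Lemma 3.5** *For every method in $\mathbb C=\mathbb R^2$ there is a continuous $F:\mathbb C\to\mathbb C$ such that:*

i) *$F(z)=z$ for $|z|\ge1$, and $|F(z)-z|\le14$ for all $z$;*

ii) *almost surely, the iterates of the run on $F$ do not converge to a zero of $F$.*

*Proof* For $b\in\mathcal B$ put $c(b)=\sum_ib_i4^{-i}$, and define the cross
$$\Gamma(b)=\{z\in[-\tfrac13,\tfrac13]^2:\operatorname{Re}z=c(b)\text{ or }\operatorname{Im}z=c(b)\}.$$
Any two crosses meet. The function $c$ is continuous and injective, and $c(\mathcal B)$ has length zero. So $N=\bigcup_b\Gamma(b)$ is compact and has area zero. By Tietze's theorem there are continuous $\beta_i:\mathbb R\to\mathbb R$ with $\beta_i(c(b))=b_i$ for all $b$.

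At stage $k$ we will have a shift $\xi_k\in\mathbb C$, a number $L_k\ge1$ and an open set $W_k\supset\xi_k+N$. Put
$$d_k(b)=\sum_{i:\,b_i\ne b_i^k}\delta_i^k,\qquad R_k(z)=2^{-k}+\min_{b\in\mathcal B}\big\{d_k(b)+L_k\operatorname{dist}(z,\xi_k+\Gamma(b))\big\}.$$
The function $R_k$ is positive and Lipschitz. We will also have a mapping $F_k$ such that
$$F_k\text{ is simple with zero }z_k\in\xi_k+\Gamma(b^k),\qquad|F_k|\le R_k.\tag{10}$$
Start with $\xi_0=-1/3$, $L_0=1$, $F_0(z)=z$, and the open unit disc as $W_0$. Since $c(b^0)=1/3$, these satisfy all the requirements.

Given stage $k$, define $n_k$ and $X_k$ from $F_k$ and $W_k$, and let $Y_k=q_{n_k+1}$ in the run on $F_k$. Put
$$\zeta_{i,k}=\begin{cases}\beta_i(\operatorname{Re}(X_k-\xi_k)),&i\text{ odd},\\ \beta_i(\operatorname{Im}(X_k-\xi_k)),&i\text{ even}.\end{cases}$$
The rule (7) now determines $b^{k+1}$, the new prices and $\varepsilon_k$. We complete stage $k+1$ in three steps.

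*Shifting the network.* By Fubini's theorem, $\mathbb P(Y_k\in\xi+N)=0$ for almost every $\xi\in\mathbb C$. Choose such a point $\xi_{k+1}$ so close to $\xi_k$ that
$$L_k|\xi_{k+1}-\xi_k|\le2^{-k},\qquad\xi+N\subset W_k\quad\forall\xi\in[\xi_k,\xi_{k+1}].\tag{11}$$
Then choose an open set $W_{k+1}$ with
$$\xi_{k+1}+N\subset W_{k+1}\subset W_k,\qquad\mathbb P(Y_k\in W_{k+1})\le2^{-k}.\tag{12}$$
The ratio $R_k(z)/\operatorname{dist}(z,\xi_{k+1}+N)$ is bounded outside $W_k$. So we can choose $L_{k+1}\ge L_k$ such that $R_{k+1}\ge R_k$ outside $W_k$.

*Moving the zero.* Go from $z_k$ straight to $z_k+\xi_{k+1}-\xi_k$. Then go along the cross $\xi_{k+1}+\Gamma(b^k)$ to a point $z_{k+1}$ of $\xi_{k+1}+\Gamma(b^{k+1})$. By (11), this path lies in the open set
$$V_k=W_k\cap\{R_k<3\cdot2^{-k}\}.$$
Lemma 2.2 gives $G$, simple with zero $z_{k+1}$, that equals $F_k$ outside $V_k$.

*Truncating.* With $\rho=\min\{R_k,R_{k+1}\}$, put
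$$F_{k+1}=\frac{\rho}{\max\{\rho,|G|\}}\,G.$$
The factor is continuous and positive, so (10) holds at stage $k+1$. Outside $V_k$, the value $F_{k+1}(z)$ is a positive multiple of $F_k(z)$, and
$$|F_{k+1}|=\min\{|F_k|,R_{k+1}\}.\tag{13}$$
In particular, $F_{k+1}=F_k$ outside $W_k$.

**Claim 1** The sequence $\{F_k\}$ converges uniformly to a mapping $F$ satisfying i).

On $V_k$, both $|F_k|$ and $|F_{k+1}|$ are less than $3\cdot2^{-k}$. Next, $d_k\le d_{k+1}+\varepsilon_k$. Together with (11) and $L_k\le L_{k+1}$, this gives
$$R_k\le R_{k+1}+\varepsilon_k+2^{1-k}.$$
By (10) and (13), $|F_{k+1}-F_k|\le\varepsilon_k+2^{1-k}$ outside $V_k$. So $|F_{k+1}-F_k|\le\varepsilon_k+6\cdot2^{-k}$ everywhere. By (8), these bounds have sum at most $14$. No change is made outside $W_0$.

**Claim 2** Let $\xi=\lim_k\xi_k$, which exists by (11). If $F(z)=0$, then $z-\xi\in\Gamma(a)$ for some $a\in\mathcal B$ such that $a_i=b_i^\infty$ whenever $i$ settles.

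Suppose first that $\inf_kR_k(z)>0$. Then $z\notin V_k$ for all $k$ from some $k_0$ on. Since $z_{k_0}\in V_{k_0}$, we have $F_{k_0}(z)\ne0$. Now (13) gives
$$|F(z)|\ge\min\{|F_{k_0}(z)|,\inf_kR_k(z)\}>0,$$
a contradiction.

Hence $R_k(z)\to0$ along a subsequence. Along it there are $a^k\in\mathcal B$ with $d_k(a^k)\to0$ and $\operatorname{dist}(z,\xi_k+\Gamma(a^k))\to0$. By compactness we may assume $a^k\to a$, and then $z-\xi\in\Gamma(a)$. If $i$ settles, its price is eventually a positive constant, so $d_k(a^k)\to0$ forces $a_i=b_i^\infty$.

**Claim 3** Property ii) holds.

Since $F_{k+1}=F_k$ outside $W_k$, (12) gives $\mathbb P(\Omega_k)\ge1-2^{-k}$. Discard the null set of Lemma 3.4, and suppose that the run on $F$ converges to a zero $z$. Then $X_k-\xi_k\to z-\xi\in\Gamma(a)$, with $a$ as in Claim 2.

If $\operatorname{Re}(z-\xi)=c(a)$, then $\zeta_{i,k}\to a_i$ for every odd $i$, so the seed lies in $\bigcap_{i\text{ odd}}E_i$. Otherwise $\operatorname{Im}(z-\xi)=c(a)$, and the seed lies in $\bigcap_{i\text{ even}}E_i$. Both events are null by Lemma 3.3. □

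In infinite dimensions a change can be hidden in a coordinate that the method has hardly used, and this keeps the Lipschitz constant bounded. Hiding information in new coordinates is the resisting-oracle idea of [13].

**Lemma 3.6** *For every method in $\ell^2$ and every $\sigma\in(0,1)$ there is $T:\ell^2\to\ell^2$ such that:*

i) *$T$ is completely continuous and $(1+6\sigma)$-Lipschitz;*

ii) *the coordinates of each value of $T$ are non-negative and have sum at most $5$;*

iii) *almost surely, the iterates of the run on $T$ do not converge weakly to a fixed point of $T$.*

*Proof* Split the coordinates into two infinite groups and write $x=(s,w)\in\ell^2\times\ell^2$. Let $e_j$ be the unit vectors of the second factor. We will choose indices $1=j_0<j_1<\cdots$. The heights $h_k$ are given by $h_0=1$ and
$$h_{k+1}=\begin{cases}\varepsilon_k&\text{if there is a flip at stage }k,\\2^{-k-1}&\text{otherwise}.\end{cases}$$
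Define
$$\tau_0(w)=h_0,\qquad\tau_{k+1}(w)=P_{[0,h_{k+1}]}\big(w_{j_{k+1}}+\sigma(w_{j_k}-h_k/2)\big),$$
$$\psi_i(w)=4^{-i}+\frac54\sum_{k:\ i\text{ is flipped at stage }k}b_i^{k+1}\varepsilon_k\,\tau_{k+1}(w),$$
$$T(s,w)=\Big(\big(P_{[0,2^{-i}]}(s_i+\sigma\psi_i(w))\big)_{i\ge1},\ \sum_{k\ge0}\tau_k(w)e_{j_k}\Big).$$
Let $T_k$ be given by the same formulas with $\tau_{k+1},\tau_{k+2},\dots$ replaced by zero. Put $W_k=\{(s,w):w_{j_k}>h_k/4\}$.

Both $T_k$ and $W_k$ are known at the start of stage $k$, and they determine $X_k$. Let $\zeta_{i,k}$ be the value of $2^{i+1}s_i-1$ at $X_k$. The rule (7) then determines $b^{k+1}$ and $h_{k+1}$.

The coordinates of each vector in $\ell^2$ tend to zero. So we can choose $j_{k+1}>j_k$ such that, with probability at least $1-2^{-k}$, the first $k+1$ queries of the run on $T_k$ all satisfy
$$|w_{j_{k+1}}|\le\frac\sigma4\min\{h_k,h_{k+1}\}.\tag{14}$$
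This completes the construction.

**Claim 1** Properties i) and ii) hold, and $T_k\to T$ uniformly.

By (8), $\sum_kh_k\le4$. This gives ii) and the uniform convergence. Each coordinate of $T$ is a uniform limit of continuous functions of finitely many coordinates. These coordinates are bounded by a fixed summable sequence, so $T$ is completely continuous.

For two points $(s,w)$ and $(s',w')$, the triangle inequality in $\ell^2$ gives
$$\|(\tau_k(w)-\tau_k(w'))_k\|\le(1+\sigma)\|w-w'\|.$$
By (8), it follows that $\sum_i|\psi_i(w)-\psi_i(w')|\le5\|w-w'\|$. The two components of $T$ therefore change by at most $\|s-s'\|+5\sigma\|w-w'\|$ and $(1+\sigma)\|w-w'\|$, respectively. So $T$ is $(1+6\sigma)$-Lipschitz.

**Claim 2** If $(s,w)$ is a fixed point of $T$ and $i$ settles, then $2^{i+1}s_i-1=b_i^\infty$.

We have $w_{j_0}=h_0$. If $w_{j_k}=h_k$, then $w_{j_{k+1}}=P_{[0,h_{k+1}]}(w_{j_{k+1}}+\sigma h_k/2)$, which forces $w_{j_{k+1}}=h_{k+1}$. Thus $\tau_k(w)=h_k$ for all $k$.

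When $i$ is flipped at stage $k$,
$$b_i^{k+1}(\delta_i^{k+1})^2-b_i^k(\delta_i^k)^2=\tfrac54\,b_i^{k+1}\varepsilon_kh_{k+1}.$$
So the sum defining $\psi_i(w)$ telescopes, and $\psi_i(w)=\lim_kb_i^k(\delta_i^k)^2$. If $i$ settles, this number is non-zero and has sign $b_i^\infty$. The fixed point equation gives $s_i=2^{-i}$ when the sign is positive, and $s_i=0$ when it is negative.

**Claim 3** Property iii) holds.

On the event (14), the function $\tau_{k+1}$ vanishes at the first $n_k$ queries, because $w_{j_k}\le h_k/4$ there. Also, the first $n_k+1$ queries lie outside $W_{k+1}$. So (9) holds and Lemma 3.4 applies. Outside a null set, weak convergence of the run on $T$ to a fixed point implies weak convergence of $X_k$ to that point. By Claim 2 the seed then lies in every $E_i$, which has probability zero by Lemma 3.3. □

**Theorem 3.3** *Assume that $C$ is not contained in a line. Let $\eta>0$, and let countably many methods in $H$ be given. Then there is a uniformly continuous and completely continuous mapping $\widetilde T:H\to C$, with range in a closed ball of radius $\eta$, such that $A=I-\widetilde T$ has the following properties:*

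i) *$VI(C,A)$ is the set of fixed points of $\widetilde T$ and is non-empty;*

ii) *each of the given methods, run on $A$, almost surely fails to converge weakly to a point of $VI(C,A)$.*

*If $C$ is not compact, then $\widetilde T$ can also be chosen $(1+\eta)$-Lipschitz.*

*Proof* It suffices to treat one method. Indeed, split $[0,1]$ into countably many intervals of positive length, and run one of the given methods on each, with a rescaled seed.

Let $E$ be $\mathbb C$ or $\ell^2$. We will choose $c\in C$ and a bounded linear operator $S:E\to H$ that is bounded below. Put $R=S^{-1}P_{S(E)}$, so that $RS=I$. To each continuous $T:E\to E$ associate
$$\widetilde Tx=c+S\,T(R(x-c)),\qquad A=I-\widetilde T.$$
One value of $T$ gives one value of $A$. So the given method induces a method in $E$, with queries $R(q_n-c)$ and iterates $R(x_n-c)$. If $x_n$ converges weakly to a fixed point of $\widetilde T$, then the induced iterates converge weakly to a fixed point of $T$.

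**Case 1** The set $C$ is compact. Since it is not contained in a line, it contains a two-dimensional disc with some centre $c$ and radius $\rho>0$. Let $S$ be $\min\{\rho,\eta\}/14$ times a linear isometry of $\mathbb C$ onto the plane parallel to this disc. Evaluating $T$ is equivalent to evaluating $F=I-T$. Take $F$ from Lemma 3.5. Then $T$ is continuous, has compact support and satisfies $|T|\le14$. So $\widetilde T$ has the stated continuity properties and range, and ii) holds.

**Case 2** The set $C$ is not compact. Then there are $c_j\in C$ with $c_j\rightharpoonup c\in C$ and $\|c_j-c\|\to\rho>0$. Put $v_j=(c_j-c)/\rho$. Choose $\sigma\in(0,1)$ with
$$(1+6\sigma)\sqrt{\frac{1+\sigma}{1-\sigma}}\le1+\eta.$$
Since $v_j\rightharpoonup0$ and $\|v_j\|\to1$, we may pass to a subsequence for which
$$\sum_j\big|\|v_j\|^2-1\big|+\sum_{i\ne j}|\langle v_i,v_j\rangle|\le\sigma.$$
Let $a=\min\{\rho,\eta\}/8$ and $St=a\sum_jt_jv_j$ for $t\in\ell^2$. Then
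$$a^2(1-\sigma)\|t\|^2\le\|St\|^2\le a^2(1+\sigma)\|t\|^2.$$
If $t_j\ge0$ and $\sum_jt_j\le5$, then $\|St\|\le\eta$ and $c+St$ lies in the closed convex hull of $c,c_1,c_2,\dots$. Take $T$ from Lemma 3.6. Then $\widetilde T$ maps into $C$, is completely continuous and $(1+\eta)$-Lipschitz, and ii) holds.

In both cases $P_C(x-Ax)=\widetilde Tx$ for all $x$. Lemma 2.1 and Schauder's theorem give i). □

*Remark 3.2* Taking a square for $C$ shows that no method converges to a fixed point of every continuous self-mapping of the square. Simplicial methods [15] do produce sequences whose cluster points are fixed points. Theorem 3.3 shows that no further processing based on evaluations can always make the whole sequence converge to a fixed point. On non-compact sets, the constant $1+\eta$ cannot be lowered to $1$, since Halpern's iteration converges strongly for non-expansive self-mappings of $C$ [20].

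### 3.4 The exact thresholds

**Theorem 3.4** *Assume Conditions 1 and 2, and assume that $C$ is not contained in a line. Put $\kappa=1$ if $C$ is compact and $\kappa=2$ otherwise. Let $\mathcal A$ be the class of continuous $\varphi$-pseudo-monotone mappings $A:H\to H$ with $VI(C,A)\ne\emptyset$. The following are equivalent:*

i) *$\liminf_{r\downarrow0}\varphi(r)/r^\kappa=0$.*

ii) *Some deterministic method converges strongly to a solution for every $A\in\mathcal A$.*

iii) *Some method converges weakly to a solution, on a non-null set of seeds, for every $A\in\mathcal A$ that is uniformly continuous and sequentially weakly continuous.*

*Proof* Theorems 3.1 and 3.2 show that i) implies ii). Clearly ii) implies iii).

Suppose that i) fails. Then there are $\theta,r_0>0$ with $\varphi(r)\ge\theta r^\kappa$ on $(0,r_0]$. Given a method, apply Theorem 3.3 with $2\eta=\min\{\theta,r_0\}$. The resulting mapping $A=I-\widetilde T$ is uniformly continuous and sequentially weakly continuous, and $VI(C,A)\ne\emptyset$.

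Let $r=\|y-x\|$. Since the range of $\widetilde T$ has diameter at most $2\eta$,
$$\langle Ay-Ax,y-x\rangle\ge r^2-2\eta r.$$
For $r\ge2\eta$ this is non-negative. For $r<2\eta$ it is at least $-\theta r$. If $\kappa=2$, the Lipschitz bound also gives $\langle Ay-Ax,y-x\rangle\ge-\eta r^2\ge-\theta r^2$. In all cases,
$$\langle Ay-Ax,y-x\rangle\ge-\varphi(r).$$
This implies (2), so $A\in\mathcal A$. The method fails on $A$ almost surely, and therefore iii) fails. □

*Remark 3.3* If $C=[a,b]$ is a segment, no condition beyond continuity is needed. Either an endpoint is a solution, or $\langle Aa,b-a\rangle<0<\langle Ab,b-a\rangle$ and bisection converges to a solution.

## 4 Illustrations

The results concern the existence of convergent methods, so we illustrate them with exact examples.

**Example 4.1** Let $\varphi(r)=\theta r^q$ with $\theta,q>0$. Theorem 3.4 and Remark 3.3 give the following table, whatever the value of $\theta$.

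| Bounded closed convex set $C$ | A convergent method exists |
|---|---|
| a segment | for every $q$ |
| compact, not contained in a line | exactly when $q>1$ |
| not compact | exactly when $q>2$ |

**Example 4.2** Theorem 3.1 covers problems without Minty solutions. Let $C$ be the closed unit ball, let $\|e\|=1$, and put $Ax=-\langle x,e\rangle^3e$. Write $s=\langle x,e\rangle$ and $t=\langle y,e\rangle$. If $\langle Ax,y-x\rangle\ge0>\langle Ay,y-x\rangle$, then $0$ lies between $s$ and $t$. Hence
$$\langle Ay,y-x\rangle=-t^3(t-s)\ge-\|y-x\|^4.$$
So (2) holds with $\varphi(r)=r^4$. A Minty solution $p$, tested at $y=\pm e$, would satisfy both $\langle p,e\rangle\ge1$ and $\langle p,e\rangle\le-1$.

**Example 4.3** Let $C$ be compact, and run Algorithm 2 with $\varphi(0)=0$ and $\varphi(r)=r/\log(2+1/r)$. Let $A$ be continuous. Suppose that at one solution $p$ we have $\|Ay-Ap\|\le L\|y-p\|^\alpha$ for all $y\in C$, with unknown $L,\alpha>0$. Then $\langle Ay,y-p\rangle\ge-L\|y-p\|^{1+\alpha}$, so (6) holds for some $j$. Thus one method converges for all Hölder mappings, with no monotonicity. By Theorem 3.3, no method does so for all continuous mappings unless $C$ lies in a line.

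**Example 4.4** Boundedness cannot be dropped from Theorem 3.1, even if solvability is assumed and the algorithm is changed. Let $C=H=\ell^2$ and $\varphi(r)=\theta r^q$, with any $\theta>0$ and $q>1$. Fix a unit vector $e$ and an injective compact linear operator $D$ with $\|D\|\le1/3$. For $T$ as in Lemma 3.6 with $\sigma=1/6$, put
$$g(x)=\min\{1,\|D(x-Tx)\|\},\qquad Ax=\theta\,g(x)^{q-1}e.$$
The function $g$ is $1$-Lipschitz, and $A$ is uniformly continuous and completely continuous. The solutions of (1) are the fixed points of $T$, which exist by Schauder's theorem.

If $\langle Ax,y-x\rangle\ge0>\langle Ay,y-x\rangle$, then $g(x)=0$, and so $g(y)\le\|y-x\|$. This proves (2). Any method for these mappings $A$ induces a method for $T$, so Lemma 3.6 gives a problem on which it fails almost surely. Hence, on $C=\ell^2$, no method can extend the convergence theorems of [19] to the relaxation $\theta r^q$, however large $q$ is.

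## 5 Conclusions

For bounded feasible sets, we have found exactly which continuous relaxations (2) of pseudo-monotonicity admit a convergent method based on evaluations. The critical order is $r$ on compact sets of dimension at least two, and $r^2$ on non-compact sets. The thresholds are the same for weak and strong convergence, and for deterministic and randomized methods.

These results do not address efficiency. Algorithm 1 stores all its cuts, and Algorithm 2 is an exhaustive search. The counterexamples depend on the chosen countable family of methods. Unbounded feasible sets are not classified here, and Example 4.4 shows that they can behave differently.
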